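\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\by}{\mathbf{y}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_\mathrm{KL}}
\newcommand{\Lsym}{L_\mathrm{sym}}
\newcommand{\Lbar}{\overline{L}_\mathrm{sym}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{Swap and Average: An elementary proof of posterior recovery by contrastive learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive learning can estimate a Bayesian posterior from simulated data. The main theorem of \citet{jiang2024} justifies this: the large-batch symmetric InfoNCE loss controls the divergence from the true posterior, and in a well-specified model every minimizer recovers that posterior with a constant normalizer. The usual proof has two ingredients, a law of large numbers to identify the limiting loss and Gibbs' inequality to minimize it. We show that Gibbs' inequality can do both jobs once a single sample in the batch is swapped for a fresh one. For the expected loss, the theorem then follows from $\log x\le x-1$ and first moments alone. The same estimate gives an explicit finite-batch error and, with one more elementary paragraph, almost sure convergence of the random loss.
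\end{abstract}

{\small\noindent\textbf{Keywords:} simulation-based inference, symmetric InfoNCE, Gibbs' inequality, exchangeability}

\section{Introduction}
Many scientific models can be simulated although their likelihoods cannot be evaluated. Simulation-based inference estimates the posterior of such a model from pairs of parameters and simulated outputs. The Embed and Emulate method of \citet{jiang2024} maps both members of a pair to a unit sphere, trains the two maps with the symmetric InfoNCE loss \citep{oord2018,radford2021}, and uses their inner product to reweight the prior. Theorem~1 of that paper says that this procedure targets the correct posterior.

The theorem concerns a limit of nested averages. Each term of the loss is the logarithm of a batch average, and that average contains one matched sample whose law differs from the others. Earlier arguments first remove the batch with a limit theorem or a separate error estimate, and then apply Gibbs' inequality. In this paper we use the same first-moment argument for both steps.

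\subsection{Contributions}
\begin{enumerate}
\item We prove all of Theorem~1 of \citet{jiang2024}, under its own hypotheses, from one short lemma. For the expected loss, the proof uses no law of large numbers, dominated convergence, Taylor expansion, variance bound or concentration inequality.
\item The lemma shows that the expected loss at batch size $M$, centered by $2\log M$, is within $2\log(1+(e^{2/\tau}-1)/M)$ of its limit at temperature $\tau$, uniformly over embeddings.
\item The original statement leaves the mode of convergence open. We also prove that the random loss converges in mean square and almost surely.
\end{enumerate}

\subsection{Related work}
\textbf{Minimizers of contrastive losses.}
The link between InfoNCE minimizers and density ratios goes back to \citet{oord2018} and \citet{ma2018}. \citet[Appendices B.1--B.2]{jiang2024} prove their theorem through three lemmas, which identify the limit, rewrite it in terms of Kullback--Leibler (KL) divergences, and compare two normalizers. \citet[Lemma~1 and Proposition~1]{oko2025} obtain the same KL decomposition for discrete spaces and bounded log-ratios, and also describe the finite-batch minimizers. \citet{baptista2025} likewise view the population loss as matching two conditional distributions. Our minimization step is this standard argument in compressed form, and we claim no new idea in it.

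\vspace{5pt}
\noindent\textbf{The large-batch limit.}
\citet{wang2020} identify the limit of the expected loss using the strong law of large numbers and dominated convergence, and \citet{zimmermann2021} interpret it as a cross-entropy. \citet{jiang2024} follow them by formally substituting expectations for the two sample averages. The closest quantitative result we know is Proposition~1 of \citet{whiteley2026}. For a one-sided loss with $N$ negatives, it bounds the error by $\log(1+e^{2/\tau}/N)$ in one direction and by $(e^{2/\tau}-1)^2/(8N)$ in the other. Our argument treats the two directions alike and gives a bound of the first kind for both.

\vspace{5pt}
\noindent\textbf{Independent copies and exchangeability.}
\citet{struski2023} bound the Jensen gap of a sample mean $\overline X$ by $\log\E[\overline Y/\overline X]$, where $\overline Y$ is an independent copy. They show that this tends to zero by the strong law. \citet{poole2019} derive the InfoNCE bound on mutual information from the fact that $M$ exchangeable softmax weights each have mean $1/M$. Replacing one sample by a fresh one is a familiar device in stability analysis \citep{bousquet2002}. Our lemma combines these ideas: the independent copy takes the place of the matched sample, and exchangeability then replaces the strong law. The passage to almost sure convergence along perfect squares is Rajchman's classical argument \citep[see][Section~5.1]{chung2001}.

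\section{Problem setup}
Parameters $\bphi\in\Phi$ and data $\by\in\mathcal Y$ have a joint law $P=p(\bphi,\by)$, and $Q=p(\bphi)\,p(\by)$ is the product of its marginals. As in \citet{jiang2024}, the target is the likelihood-to-evidence ratio
\[
r(\bphi,\by):=\frac{\mathrm dP}{\mathrm dQ}(\bphi,\by)=\frac{p(\bphi\mid\by)}{p(\bphi)}=\frac{p(\by\mid\bphi)}{p(\by)}.
\]
Expectations over a single pair are taken under $P$. The mutual information is $I(\bphi,\by):=\E\log r$. We allow $r$ to vanish or be unbounded, and $I(\bphi,\by)$ to be infinite.

The model consists of measurable embeddings $\hat f_\theta:\mathcal Y\to\mathbb S^{n-1}$ and $\hat g_\theta:\Phi\to\mathbb S^{n-1}$ and a temperature $\tau>0$. Suppressing $\theta$, define the score and its two normalizers by
\[
k(\bphi,\by):=e^{\hat f_\theta(\by)\cdot\hat g_\theta(\bphi)/\tau},\qquad
a(\by):=\int k(\bphi,\by)\,p(\mathrm d\bphi),\qquad
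b(\bphi):=\int k(\bphi,\by)\,p(\mathrm d\by).
\]
All three take values in $[e^{-1/\tau},e^{1/\tau}]$. The model ratio is $\hat r_\theta:=k/a$, and the model posterior is $\hat q_\theta(\bphi\mid\by):=\hat r_\theta(\bphi,\by)\,p(\bphi)$.

A batch consists of the first $M$ terms of an i.i.d.\ sequence $(\bphi_i,\by_i)\sim P$. Its symmetric InfoNCE loss is
\[
\Lsym(\theta,M):=\frac1M\sum_{i=1}^M\left[\log\frac{\sum_{j=1}^M k(\bphi_j,\by_i)}{k(\bphi_i,\by_i)}+\log\frac{\sum_{j=1}^M k(\bphi_i,\by_j)}{k(\bphi_i,\by_i)}\right].
\]
We abbreviate
\[
\Lambda_M:=\Lsym(\theta,M)-2\log M,\qquad K:=e^{2/\tau},\qquad \lambda_M:=1+\frac{K-1}{M}.
\]

\section{Proposed approach}
We write each error term as the logarithm of a ratio and bound the mean of that ratio.

\subsection{Turning first moments into logarithmic bounds}
Gibbs' inequality states that, for a positive random variable $Z$,
\begin{equation}\label{eq:gibbs}
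\E Z\le1\quad\Longrightarrow\quad \E[-\log Z]\in[0,\infty],\ \text{ with value $0$ if and only if $Z=1$ a.s.}
\end{equation}
To see this, write $-\log Z=(Z-1-\log Z)+(1-Z)$. The first term is nonnegative and vanishes only at $Z=1$. The second is integrable with nonnegative mean.

\subsection{Separating the batch from the population}
Let $h:=\log(ab/k^2)$, and divide each batch normalizer by its population counterpart:
\[
T_i:=\frac{\sum_{j=1}^M k(\bphi_j,\by_i)}{M\,a(\by_i)},\qquad
U_i:=\frac{\sum_{j=1}^M k(\bphi_i,\by_j)}{M\,b(\bphi_i)}.
\]
The definition of the loss becomes
\begin{equation}\label{eq:split}
\Lambda_M=\frac1M\sum_{i=1}^M\big[h(\bphi_i,\by_i)+\log T_i+\log U_i\big].
\end{equation}
We will show that $T_i$, $U_i$ and their reciprocals all have mean at most $\lambda_M$. By \eqref{eq:gibbs}, this bounds their mean logarithms from both sides.

\section{Posterior recovery using the symmetric InfoNCE loss}
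This section states the result, and Appendix~\ref{apx:proofs} proves it. The claims about minimizers need a well-specified model. The following is Assumption~1 of \citet{jiang2024} in our notation.

\begin{assumption}\label{ass:model}
For some $\theta$, the identities $p(\bphi\mid\by)=k(\bphi,\by)\,p(\bphi)/a(\by)$ and $p(\by\mid\bphi)=k(\bphi,\by)\,p(\by)/b(\bphi)$ hold. That is, $r=k/a=k/b$ almost everywhere under $Q$.
\end{assumption}

Parts (ii) and (iii) below are Theorem~1 of \citet{jiang2024}. Part (i) establishes the limit that their statement refers to.

\begin{theorem}\label{thm:main}
Let $\Lbar(\theta):=\E h$.
\begin{enumerate}[(i)]
\item For every $\theta$ and $M\ge1$,
\begin{equation}\label{eq:rate}
\big|\E\Lsym(\theta,M)-2\log M-\Lbar(\theta)\big|\le2\log\lambda_M.
\end{equation}
Moreover, $\Lsym(\theta,M)-2\log M\to\Lbar(\theta)$ in mean square and almost surely as $M\to\infty$.
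\item For every $\theta$,
\begin{align*}
\E_{\by\sim p(\by)}\big[\KL(p(\bphi\mid\by)\,\|\,\hat q_\theta(\bphi\mid\by))\big]
&=\KL(p(\bphi,\by)\,\|\,\hat q_\theta(\bphi\mid\by)\,p(\by))\\
&\le\Lbar(\theta)+2\,I(\bphi,\by).
\end{align*}
\item Under Assumption~\ref{ass:model}, $\min_\theta\Lbar(\theta)=-2\,I(\bphi,\by)$. For each minimizer $\theta^*$ there is a constant $C^*>0$ such that, almost everywhere under $Q$,
\[
\hat r_{\theta^*}(\bphi,\by)=\frac{e^{\hat f_{\theta^*}(\by)\cdot\hat g_{\theta^*}(\bphi)/\tau}}{C^*}=r(\bphi,\by)
\qquad\text{and}\qquad
\hat q_{\theta^*}(\bphi\mid\by)=p(\bphi\mid\by).
\]
\end{enumerate}
\end{theorem}

The qualifier ``almost everywhere'' is implicit in the original, since changing an embedding on a null set does not change the limiting loss. Substituting \eqref{eq:rate} into (ii) gives a guarantee at every batch size.

\begin{corollary}
For every $\theta$ and $M\ge1$,
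\[
\E_{\by\sim p(\by)}\big[\KL(p(\bphi\mid\by)\,\|\,\hat q_\theta(\bphi\mid\by))\big]\le\E\Lambda_M+2\,I(\bphi,\by)+2\log\lambda_M.
\]
\end{corollary}

\section{Discussion}
The simplification lies in what the proof depends on. Gibbs' inequality has to stay in some form: when the mutual information is finite, identity \eqref{eq:excess} shows that part (ii) is equivalent to an instance of it. The other ingredient of the usual proof, the limit theorem, is the one we remove. Quoting the strong law and dominated convergence would identify the limit of the expected loss in about the same space as Lemma~\ref{lem:swap}. The lemma needs neither theorem, and it also supplies a rate, which that route must obtain by a separate argument.

Second moments enter only when we pass from the expected loss, the object studied by \citet{wang2020}, to the random loss. The sphere enters only through the range of $k$. The proof therefore applies to any positive measurable score with $\sup k/\inf k\le K$.

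\appendix
\section{Theoretical proofs}\label{apx:proofs}
None of the results cited above is used in this appendix.

\subsection{Swapping the matched sample}

\begin{lemma}\label{lem:swap}
Each of $T_i$, $1/T_i$, $U_i$ and $1/U_i$ has mean at most $\lambda_M$.
\end{lemma}

\begin{proof}
By symmetry it suffices to treat $T_1$. Draw $\bphi_0\sim p(\bphi)$ independently of the batch, and put
\[
X_j:=k(\bphi_j,\by_1),\qquad S:=X_1+\dots+X_M,\qquad S':=S-X_1+X_0.
\]
Both sums are at least $Me^{-1/\tau}$ and they differ by at most $(K-1)e^{-1/\tau}$, so each is at most $\lambda_M$ times the other. Given $\by_1$, the $M$ terms of $S'$ are i.i.d.\ with mean $a(\by_1)$. In particular their shares of $S'$ have equal means, so $\E[X_0/S']=1/M$. Also $\E[X_0\mid\text{batch}]=a(\by_1)$. Hence
\[
\E T_1\le\lambda_M\,\E\frac{S'}{M a(\by_1)}=\lambda_M,
\qquad
\E\frac1{T_1}=\E\frac{MX_0}{S}\le\lambda_M\,\E\frac{MX_0}{S'}=\lambda_M.\qedhere
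\]
\end{proof}

\subsection{Recovering the posterior}

\begin{proof}[Proof of Theorem~\ref{thm:main} for the expected loss]
(i) By Lemma~\ref{lem:swap}, we may apply \eqref{eq:gibbs} to $T_i^{\pm1}/\lambda_M$ and $U_i^{\pm1}/\lambda_M$. Thus $|\E\log T_i|$ and $|\E\log U_i|$ are at most $\log\lambda_M$. Taking means in \eqref{eq:split} gives \eqref{eq:rate}.

(ii) Let $w:=k/r$, which is positive and finite $P$-almost surely. Then
\[
\E[w/a]=\int_{\{r>0\}}\frac ka\,\mathrm dQ\le1,
\]
and likewise $\E[w/b]\le1$. By \eqref{eq:gibbs}, both $\E\log(a/w)$ and $\E\log(b/w)$ lie in $[0,\infty]$. Since $h$ is bounded and $h+2\log r=\log(a/w)+\log(b/w)$,
\begin{equation}\label{eq:excess}
\Lbar(\theta)+2\,I(\bphi,\by)=\E\log\frac aw+\E\log\frac bw.
\end{equation}
Now $a/w=r/\hat r_\theta=p(\bphi\mid\by)/\hat q_\theta(\bphi\mid\by)$. The first term on the right is therefore the joint divergence in (ii) and, on conditioning on $\by$, the averaged conditional divergence. Dropping the second term proves (ii).

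(iii) Assumption~\ref{ass:model} gives $1/K\le r\le K$ almost everywhere under $Q$. So $I(\bphi,\by)$ is finite, and $P$ and $Q$ have the same null sets. By \eqref{eq:gibbs} and \eqref{eq:excess}, $\Lbar(\theta)\ge-2\,I(\bphi,\by)$, with equality exactly when
\[
a(\by)=w(\bphi,\by)=b(\bphi)\qquad Q\text{-almost everywhere}.
\]
The assumption says that some $\theta$ satisfies this condition, so the bound is attained and every minimizer satisfies it. As $Q$ is a product measure, integrating over $\bphi$ gives $a(\by)=\E b=:C^*$ for almost every $\by$. Thus $a=w=C^*$, which means $\hat r_{\theta^*}=k/C^*=r$. Multiplying by $p(\bphi)$ gives the posterior identity.
\end{proof}

\subsection{Passing to the random loss}

\begin{proof}[Proof of the remaining claims in Theorem~\ref{thm:main}(i)]
The inequality $t^2\le e^t+e^{-t}-2$ and Lemma~\ref{lem:swap} give $\E(\log T_i)^2\le2\lambda_M-2\le2K/M$, and likewise for $U_i$. The variables $h(\bphi_i,\by_i)$ are i.i.d.\ with $|h|\le2\log K$, so their average has variance at most $(2\log K)^2/M$. The triangle inequality in \eqref{eq:split} now gives convergence in mean square:
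\[
\big\|\Lambda_M-\Lbar(\theta)\big\|_{L^2}\le\frac{2\log K+2\sqrt{2K}}{\sqrt M}.
\]
In particular $\sum_m(\Lambda_{m^2}-\Lbar(\theta))^2$ has finite mean, so $\Lambda_{m^2}\to\Lbar(\theta)$ almost surely.

To fill the gaps, write $\Lambda_M=\frac1M\sum_i\log(A_iB_i)$, where $A_i$ and $B_i$ are the averages over $j\le M$ of $k(\bphi_j,\by_i)/k(\bphi_i,\by_i)$ and $k(\bphi_i,\by_j)/k(\bphi_i,\by_i)$. These ratios lie in $[1/K,K]$. Adding a pair to the batch therefore moves each $A_i$ and $B_i$ by at most $K/M$, and its logarithm by at most $K^2/M$. It also adds one term to an outer average of numbers in $[-2\log K,2\log K]$. Hence $|\Lambda_{M+1}-\Lambda_M|\le c/M$ with $c:=2K^2+4\log K$. For $m^2\le M<(m+1)^2$ we obtain $|\Lambda_M-\Lambda_{m^2}|\le2c/m$, so the whole sequence converges almost surely.
\end{proof}

\end{document}
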